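# Mistakes Flip the Stable Correlation Too: Sharp Limits of Predict then Interpolate

Claude

*Autonomous unpublished manuscript*

## Abstract

Predict then Interpolate (PI; Bao, Chang and Barzilay, 2021) splits each environment according to whether a classifier from another environment is right or wrong, and minimizes the worst risk over the pieces. It relies on unstable correlations changing sign among the mistakes. We ask what happens to the *stable* correlation. For a conditionally independent log-concave unstable feature of any strength, we prove that it changes sign too, so PI prefers guessing to the stable classifier. Our main result needs no independence. For log-concave data in any dimension, every linear classifier has error at least $\frac14(1-\sqrt{1-\rho})^2$ on one of the two pieces, where $\rho$ is the best linear error divided by the error of the splitting classifier. This is sharp for every $\rho$. With two Gaussian environments, linear PI returns either zero or a positive combination of the two biased classifiers. Adding a third environment between them forces it to return zero. In our scalar model, a second round of prediction repairs the method.

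## 1 Introduction

Group distributionally robust optimization (DRO) removes a bias when its groups disagree about the unstable feature and agree about the stable one (Sagawa et al., 2020). Bao et al. (2021) obtain groups without annotation by separating the correct and wrong predictions of a classifier trained elsewhere. They show that these groups disagree about the unstable feature, so that some interpolation of them is an "oracle" distribution in which that feature is uncorrelated with the label.

Their analysis does not address whether the groups still agree about the stable feature, and there is reason for doubt. An example is misclassified when its total evidence points the wrong way, and the stable feature is part of that evidence.

In this paper, we show that the answer depends on the shape of the unstable feature. A sufficiently strong binary token decides every prediction by itself, and the stable feature passes through the split unchanged. A Gaussian feature never does, however strong it is. Its mistakes gather near the decision boundary, where the stable feature casts the deciding vote.

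Our analysis has three steps. First, under conditional independence, we prove that the stable correlation reverses (Proposition 1 and Theorem 1). Next, we drop independence and find the best possible lower bound on the worst-group error for log-concave data (Theorem 2). Finally, we describe the classifier that PI returns, for linear and for unrestricted models (Theorems 3 and 4), and give a repair (Proposition 2).

## 2 Related work

**Learning from mistakes:** PI, JTT (Liu et al., 2021) and XRM (Pezeshki et al., 2024) build groups from the errors of a first model. Closest to our work, Zhang et al. (2022) describe PI as a search for the second easiest feature. They show experimentally that it fails when the stable feature is the more predictive one. We prove failure even when the unstable feature is by far the more predictive, which is the case PI was designed for. Zhou et al. (2021) observe that DRO can fail when no mixture of the groups removes the unstable correlation. Our obstruction concerns the stable correlation instead.

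**Limits of invariant learning:** Without environment labels, stable features cannot in general be identified (Lin et al., 2022). The failures here have another cause. Theorem 3 uses the Gaussian model of Rosenfeld et al. (2021) with equal variances. There, $k+1$ affinely independent environments suffice to remove $k$ unstable features (Wang et al., 2022). The cause is a form of selection bias (Berkson, 1946).

**Halfspaces and log-concave measures:** Grünbaum (1960) bounds the mass of a halfspace through the centroid. Sharp extensions include Meyer et al. (2017) and Fradelizi et al. (2025). Theorem 2 concerns two halfspaces through an arbitrary point, and to our knowledge it is new. Its proof uses Grünbaum's comparison with a cone and the convex bodies of Ball (1988). One step quantifies the classical fact that a chord cutting off the least area through a given point is bisected by that point.

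## 3 Method

We work with population distributions $P_1,\dots,P_n$ of environments $E_1,\dots,E_n$, where $n\ge2$ and $Y$ is uniform on $\{-1,1\}$. A score $f$ predicts $\operatorname{sign}f(x)$ and has margin $Yf(X)$. Its error is $P(Yf(X)<0)$, with ties counted as one half. Its logistic risk is $\mathbb E\log(1+e^{-Yf(X)})$. A linear score has the form $w\cdot x$.

### 3.1 Algorithm

We recall PI.

- **Stage 1:** Fit a score $f_i$ on each $E_i$.
- **Stage 2:** For $i\ne j$, condition $P_j$ on $f_i$ being right or wrong. This gives the groups $P_j^{i\checkmark}$ and $P_j^{i\times}$. We assume both events have positive probability.
- **Stage 3:** Minimize the largest risk over the groups, or equivalently over their mixtures, which are called interpolations.

The analysis of Bao et al. lets $f_i$ draw its prediction from $P_i(y\mid x)$. We call these *sampled* predictions. Unless we say otherwise, $f_i$ predicts its sign.

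### 3.2 A toy example

Take the agreement rates of Colored MNIST (Arjovsky et al., 2019). The sign of the stable feature $X_1$ agrees with $Y$ with probability $0.75$. The sign of the unstable feature $X_2$ agrees with probability $0.9$ in $E_1$ and $0.8$ in $E_2$. The features are independent given $Y$, and both training stages use linear scores and the logistic risk.

- **Binary features.** Both $f_1$ and $f_2$ predict $x_2$. The stable feature keeps its accuracy in all four groups, and PI returns the stable classifier.
- **Unit-variance Gaussian features.** Now $\mathbb E[YX_1]\approx0.67$ in both environments. The mean of $(YX_1,YX_2)$ is about $(-0.06,-0.55)$ under $P_2^{1\times}$ and $(-0.50,-0.18)$ under $P_1^{2\times}$. Both correlations have flipped, and PI returns $w=0$.

Appendix A verifies these claims.

### 3.3 Theoretical analysis

All proofs are in Appendix B. We begin with a model that covers both versions of the example.

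**The scalar model.** The stable feature $X_1$ is arbitrary. The law of $(X_1,Y)$ is the same in all environments, with finite log-odds $s(x_1)$ that are not almost surely zero. The unstable feature $X_2$ is real. In $E_e$, the variable $V=YX_2$ is independent of $(X_1,Y)$ and has law

$$P_e(dv)\propto e^{a_ev/2}\,m(dv),\qquad a_e>0,$$

where $m$ is a symmetric measure with no atom at $0$. A token has $m=\delta_{-1}+\delta_1$. The feature $X_2\sim N(y\nu_e,1)$ has $m=N(0,1)$ and $a_e=2\nu_e$. Stage 1 learns the true log-odds $f_e=s(x_1)+a_ex_2$.

**Proposition 1.** *In the scalar model with sampled predictions, the log-odds of $Y$ given $(X_1,X_2)$ under $P_j^{i\times}$ are $(a_j-a_i)X_2$. Under the same distribution,*

$$\operatorname{sign}\mathbb E[Y\mid X_1]=-\operatorname{sign}\big((a_j-a_i)\,s(X_1)\big).$$

For $a_i>a_j$, the first statement is the flip found by Bao et al. The second says that the stable correlation flips in the opposite mistake set, which PI also uses. For sign predictions we obtain a quantitative reversal.

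**Theorem 1.** *In the scalar model, suppose $m$ has a density that is nonincreasing on $[0,\infty)$. Let $s^\times(x_1)$ be the log-odds of $Y$ given $X_1$ under $P_j^{i\times}$. Then*

$$s^\times\operatorname{sign}(s)\le-\Big(\frac{a_j}{a_i}-1\Big)|s|.$$

*If $a_j>a_i$, the stable classifier $s$ has error above $1/2$ on this group. Moreover, every nonzero score $h(x_1)+\gamma f_i(x)$ with $hs\ge0$ and $\gamma\ge0$ has logistic risk above $\log2$ on it.*

The hypothesis holds whenever $X_2$ has a log-concave density given $Y$. The zero score has risk $\log 2$ on every group. Stage 3 therefore prefers it to each score $s+bx_2$ with $0\le b\le a_i$, from the stable classifier all the way to the less biased Stage 1 classifier. For a token with $|s|<a_i$, in contrast, $s^\times=s$.

Real features need not be conditionally independent. Our main result assumes no decomposition into stable and unstable parts, and no relation between the environments.

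**Theorem 2.** *Suppose $YX$ has a log-concave density on $\mathbb R^d$ in $E_j$, and let $f_i$ be any nonzero linear score. Let $\varepsilon^*$ be the least error of a linear score on $E_j$, and let $\rho=\varepsilon^*/P_j(Yf_i(X)<0)$. For a linear score $h$, let $e(h)$ be the larger of its errors on $P_j^{i\checkmark}$ and $P_j^{i\times}$.*

*(a) Every linear score satisfies*

$$e(h)\ge\tfrac14\big(1-\sqrt{1-\rho}\,\big)^2 .$$

*(b) If the linear score $f_j$ attains $\varepsilon^*$ and $h=\beta f_i-\gamma f_j$ with $\beta\in\mathbb R$ and $\gamma\ge0$, then $e(h)\ge1/4$, whatever the value of $\rho$.*

*The bound in (a) is best possible for every $\rho\in(0,1]$. The constant in (b) is best possible.*

The guarantee behind PI is that the worst-group error bounds the error on the oracle distribution. By (a), this bound can be small only if the foreign classifier is much worse than the native one. When $\rho\ge0.9$, it exceeds $11\%$ for every linear classifier, however small $\varepsilon^*$ is. The case $\rho=1$ also covers any method that splits a single dataset by the errors of its best linear classifier.

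Part (b) limits extrapolation. Apply it in both directions to two log-concave environments with optimal linear Stage 1 scores. A score $\beta_1f_1+\beta_2f_2$ with worst-group error below $1/4$ must then have $\beta_1,\beta_2>0$. Yet if $f_1$ and $f_2$ both give an unstable feature positive weight, cancelling it requires a negative coefficient.

**Remark 1:** Some assumption on shape is necessary. With binary features and a dominant token, $\rho=1$ and the stable classifier can have arbitrarily small worst-group error.

**Remark 2:** The proof only needs each pair of linearly independent margins to have a density $g$ with $g^{-1/3}$ convex. The theorem therefore also holds for multivariate Student distributions with at least one degree of freedom.

## 4 Results

We now turn from the objective to its minimizer.

### 4.1 Linear classifiers

***What does PI return?*** Let $X\sim N(y\mu_e,I_d)$ given $Y=y$ in $E_e$, with $\mu_e\neq0$, so that $f_e=2\mu_e\cdot x$. A common nonsingular covariance reduces to this case by whitening. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put

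$$\lambda(t)=\frac{\varphi(t)}{\Phi(-t)},\qquad c_{ij}=\frac1{\|\mu_i\|}\,\lambda\Big(\frac{\mu_i\cdot\mu_j}{\|\mu_i\|}\Big).$$

**Theorem 3.** *The worst-group logistic risk has a unique linear minimizer $\hat w$.*

*(a) Let $n=2$, with $\mu_1,\mu_2$ linearly independent. If $c_{12}c_{21}\ge1$, then $\hat w=0$. Otherwise $\hat w=\beta_1\mu_1+\beta_2\mu_2$ with $\beta_1,\beta_2>0$.*

*(b) For any $n$, if some $\mu_i$ is a nonnegative combination of the other means, then $\hat w=0$.*

Suppose $\mu_e=(\mu,\nu_e)$, with a stable part $\mu\ne0$ and distinct scalars $\nu_e>0$. With two environments, PI returns zero or the Bayes classifier of an environment strictly between them. The latter is more biased than one of its own Stage 1 classifiers. With three or more environments, it always returns zero.

### 4.2 Unrestricted classifiers

***Would a richer model or better interpolation coefficients help?*** For a strong continuous unstable feature, they would not.

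**Theorem 4.** *In the scalar model, suppose $m$ has a positive density, and let $a=\min_ea_e$. Consider a test environment with the same law of $(X_1,Y)$, in which $X_2$ is independent of $(X_1,Y)$ and has density at most $M$. For every interpolation $Q$ of the groups, a Bayes classifier of $Q$ has test error at least*

$$\frac12-\frac{6M\,\mathbb E|s(X_1)|}{a}.$$

*The same holds for any minimizer of the worst-group logistic risk over all measurable scores.*

The test error of the stable classifier does not depend on $a$. As $a$ grows, training on any interpolation becomes no better than guessing. This includes the oracle interpolations with $\operatorname{Cov}(X_2,Y)=0$.

***Can the method be repaired?*** Bao et al. (2021) suggest repeating the first two stages, and Bao et al. (2022) use mistakes to learn a representation of the unstable feature. Proposition 1 shows which repetition to use, because a classifier trained on *sampled* mistakes ignores $X_1$.

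**Proposition 2.** *In the scalar model with $a_i\ne a_j$, let $g$ be the log-odds learned on the sampled mistakes $P_j^{i\times}$. Replace the groups by splitting each environment according to the sign of $Yg(X)$. Among scores $h(x_1)+bx_2$, the worst-group logistic risk is then uniquely minimized by $s(x_1)$, for every $m$.*

## 5 Conclusion

The selection that reverses an unstable correlation also acts on the stable one. A dominant binary feature shields the stable correlation, which is consistent with the success of PI on injected colors and tokens. For log-concave data, we have given the sharp limit on how well a linear classifier can do on both sides of the split. Our results concern binary labels and population risks. Finite samples and multiple classes remain open.

## A A toy example

With binary features, $|s|=\log3$, $a_1=\log9$ and $a_2=\log4$. Both classifiers predict $x_2$, so the groups are those of Proposition 2 and Stage 3 returns $s$.

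With Gaussian features, the agreement rates give $\mu_1\approx(0.674,1.282)$ and $\mu_2\approx(0.674,0.842)$. Hence $c_{12}\approx1.086$ and $c_{21}\approx1.736$. The stated means are $\mu_j-c_{ij}\mu_i$ (see B.4). Since $c_{12}c_{21}>1$, Theorem 3 gives $\hat w=0$.

## B Theoretical analysis

In the scalar model, write the law of $(X_1,Y)$ as $e^{ys/2}\pi(dx_1)$, where $\pi(dx_1)=P(dx_1)/(2\cosh(s/2))$. Then $P_j$ has density proportional to $e^{yf_j/2}$ with respect to $\pi\otimes m$.

### B.1 Proof of Proposition 1

As in Proposition 1 of Bao et al. (2021), we multiply by the probability of a mistake, which is $e^{-yf_i/2}/(2\cosh(f_i/2))$. The density of $P_j^{i\times}$ is thus proportional to

$$e^{y(a_j-a_i)x_2/2}\operatorname{sech}\frac{s+a_ix_2}2 .$$

This gives the log-odds. Pairing $x_2=v$ with $x_2=-v$ shows that $\mathbb E[Y\mid X_1]$ has the sign of

$$\int_{v>0}\sinh\frac{(a_j-a_i)v}{2}\Big[\operatorname{sech}\frac{s+a_iv}2-\operatorname{sech}\frac{s-a_iv}2\Big]m(dv).$$

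For each $v>0$, the bracket has the sign of $-s$. ∎

### B.2 Proof of Theorem 1

Put $b=s/a_i$. A mistake occurs when $V<-Yb$, so

$$s^\times=s+\log\frac{P_j(V<-b)}{P_j(V<b)}.$$

This is odd in $s$, so assume $s>0$. Writing $m$ for the density and using its symmetry,

$$\frac{P_j(V<-b)}{P_j(V<b)}=e^{-a_jb}\,\frac{\int_0^\infty m(b+t)e^{-a_jt/2}\,dt}{\int_0^\infty m(b-t)e^{-a_jt/2}\,dt}\le e^{-a_jb},$$

because $|b-t|\le b+t$. This proves the inequality.

If $a_j>a_i$, then $\mathbb E[Y\mid X_1]$ has the sign of $-s$ on the group, so $s$ has error above $1/2$. If $hs\ge0$, then $\mathbb E[Yh\mid X_1]\le0$. By Jensen's inequality, $h$ has risk at least $\log2$, strictly unless $h=0$ almost surely. Since $Yf_i<0$ on the group, adding $\gamma f_i$ with $\gamma>0$ strictly increases the loss at every point. ∎

### B.3 Proof of Theorem 2

**Lemma 1.** *Let $\tau\ge0$ be concave on a compact interval. A subinterval that contains an endpoint and has a fraction $q$ of the length carries at least a fraction $q^2$ of $\int\tau$.*

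*Proof.* Take the intervals to be $[0,1]$ and $[0,q]$, and integrate $\tau(qx)\ge q\tau(x)$ over $[0,1]$. ∎

If $h=0$, then $e(h)=1/2$. If $h$ is a nonzero multiple of $f_i$, then $e(h)=1$. We may therefore assume that $h$ and $f_i$ are linearly independent. Part (a) is trivial when $\varepsilon^*=0$, so we assume $\varepsilon^*>0$ in Steps 1–3.

**Step 1: Reduction to a planar convex body.** The pair $(W,F)=(Yh(X),Yf_i(X))$ has a log-concave density $g$ on $\mathbb R^2$, by Prékopa's theorem on marginals. Every half-plane bounded by a line through the origin has mass at least $\varepsilon^*$. Hence the origin is interior to $\{g>0\}$.

Ball's theorem states that $z\mapsto\big(\int_0^\infty g(rz)\,r\,dr\big)^{-1/2}$ is convex. It does not require $g$ to be even, and it remains true if only $g^{-1/3}$ is convex (Ball, 1988; Bobkov, 2010; see Cordero-Erausquin et al., 2013, Theorem 3.1 with $p=2$). Thus the closure $K$ of

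$$\Big\{z:\int_0^\infty g(rz)\,r\,dr\ge\tfrac12\Big\}$$

is convex. Its radius in the unit direction $\theta$ is $\big(2\int_0^\infty g(r\theta)\,r\,dr\big)^{1/2}$. By polar coordinates, each cone with apex at the origin has probability equal to its area inside $K$. The set $K$ has area one and the origin in its interior, so it is bounded.

All events in the theorem are cones. We may therefore take $(W,F)$ to be uniform on $K$. Only ratios of areas matter, so we may rescale either coordinate by a positive constant. Scale $W$ so that the chord $K\cap\{F=0\}$ is $-p\le W\le1-p$, with $0<p<1$.

**Step 2: $e(h)\ge p^2$.** A supporting line at $(1-p,0)$ gives $W\le1-p+\sigma F$ on $K$, for some $\sigma$. So at least one of the halves $K\cap\{F\le0\}$ and $K\cap\{F\ge0\}$ lies in $\{W\le1-p\}$. On that half, $W$ ranges over $[-p',1-p]$ with $p'\ge p$, and the section length is a concave function of $W$. By Lemma 1, the fraction of this half with $W<0$ is at least

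$$\Big(\frac{p'}{p'+1-p}\Big)^2\ge p^2 .$$

**Step 3: If $p<1/2$, then $\rho\le1-(1-2p)^2$.** A supporting line at $(-p,0)$ gives $\xi:=W-\sigma'F+p\ge0$ on $K$, for some $\sigma'$. Use the area-preserving coordinates $(\xi,F)$. The chord becomes $[0,1]\times\{0\}$ and the origin becomes $(p,0)$.

Write the lower boundary of $K$ as $F=-\tau(\xi)$. The function $\tau$ is concave, nonnegative on $[0,1]$ and positive at $p$. The set $K\cap\{F<0\}$ has area at least $\int_0^1\tau$.

Let $\ell(\xi)=\tau(2p)(p-\xi)/p$. The half-plane $H=\{F<\ell(\xi)\}$ has the origin on its boundary, so it is the mistake set of a linear score. The concave function $\ell+\tau$ is nonnegative at $0$, positive at $p$ and zero at $2p$. It is therefore nonnegative on $[0,2p]$ and negative beyond. Since $\int_0^{2p}\ell=0$,

$$\operatorname{area}(K\cap H)\le\int_0^{2p}(\ell+\tau)=\int_0^{2p}\tau\le\big(1-(1-2p)^2\big)\int_0^1\tau .$$

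The last inequality is Lemma 1 for $[2p,1]$. As $H$ has probability at least $\varepsilon^*$, the claim follows.

Whether or not $p<1/2$, we obtain $p\ge(1-\sqrt{1-\rho})/2$. Together with Step 2, this proves (a).

**Step 4: Part (b).** If $\beta=0$, then $h$ has error at least $1/2$ on $E_j$, and hence on one group. Otherwise put $L=\gamma Yf_j(X)$. Since $h$ and $f_i$ are linearly independent, $\gamma>0$ and $W,L$ are linearly independent. The groups are $\{W+L<0\}$ and $\{W+L>0\}$, in some order. If $\varepsilon^*=0$, then $L>0$ almost surely, and $h$ is always wrong on the first group. So assume $\varepsilon^*>0$.

Apply Step 1 to $(W,L)$, and name the areas of the quadrants of $K$ as follows.

| | $W<0$ | $W>0$ |
|---|---|---|
| $L<0$ | $A$ | $B$ |
| $L>0$ | $C$ | $D$ |

Suppose $e(h)<1/4$. Within $\{W+L<0\}$, the part with $W<0$ has area at least $A$ and the part with $W>0$ has area at most $B$. The overall error of $h$ is also below $1/4$. Hence

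$$B>3A\qquad\text{and}\qquad B+D>3(A+C).\tag{1}$$

Optimality of $f_j$ gives $A+B\le A+C$, so $B\le C$. It also allows us to apply Step 3 to the chord $L=0$ with $\rho=1$, which gives $p\ge1/2$. Rescale $W$ so that $(1,0)$ is a boundary point of $K$. Then $(-1,0)\in K$.

A supporting line at $(1,0)$ gives $W+\kappa L\le1$ on $K$. If $\kappa\le0$, the half $L\le0$ lies in $\{W\le1\}$. The argument of Step 2 then gives $A/(A+B)\ge1/4$, contrary to (1). So $\kappa>0$, and we rescale $L$ to make $\kappa=1$.

Let the section $K\cap\{W=0\}$ be $-u\le L\le v$, where $u>0$ and $0<v\le1$. Joining it to $(-1,0)$ gives

$$A\ge u/2,\qquad C\ge v/2 .$$

The segment from $(-1,0)$ to any point of $K$ with $W>0$ crosses this section. Such a point therefore satisfies $-u(1+W)\le L\le v(1+W)$, as well as $W+L\le1$. Above the base $[-1,1]\times\{0\}$, these constraints define a triangle of height $2v/(1+v)$. When $u<1$, they define a triangle of height $2u/(1-u)$ below it. Removing the parts with $W<0$ gives

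$$D\le\frac{2v}{1+v}-\frac v2\le\frac{3v}2-v^2,\qquad B\le\frac{2u}{1-u}-\frac u2=\frac{3u}2+\frac{2u^2}{1-u}\quad(u<1).$$

If $u\ge v/3$, then $v/2\le3A$ and $v\le2C$, so

$$B+D\le C+\tfrac32v\le3(A+C).$$

If $u<v/3$, then $u<1/3$ and $2u^2/(1-u)\le3u^2\le v^2$, so

$$B+D\le\tfrac32(u+v)\le3(A+C).$$

Both cases contradict (1). This proves (b).

**Step 5: Sharpness.** Fix $q\in(0,1]$ and $R\ge2/q$. Let $YX$ be uniform on

$$\{(z_1,z_2):|z_1|\le1,\ -1-z_1\le z_2\le R\}.$$

This set contains the centrally symmetric parallelogram $\{|z_1|\le1,\ |z_1+z_2|\le1\}$, which has area $4$. Every nonzero linear score therefore errs on area at least $2$. The score $f_j=x_2$ errs on area exactly $2$, so it is optimal.

Let $f_i=qx_2-(1-q)x_1$. Its mistakes form a triangle with apex at $z_1=-q$ and a vertical side of length $(1+q)/q$ at $z_1=1$. The area is $(1+q)^2/(2q)$. Thus $\rho=4q/(1+q)^2$, which takes every value in $(0,1]$, and the bound in (a) equals $q^2/(1+q)^2$.

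Take $h=x_1+\eta x_2$ with $\eta>0$. Its mistakes satisfy $z_2<1/\eta$, so its error on the correct group tends to $0$ as $R\to\infty$. Its error on the triangle does not depend on $R$ and tends to $q^2/(1+q)^2$ as $\eta\to0$. So (a) is sharp.

For (b), keep $h$ and take $f_i=f_j+\delta h$, so that $h=(f_i-f_j)/\delta$. As $\delta\downarrow0$, the groups converge to those of the case $q=1$. Hence $e(h)$ can be arbitrarily close to $1/4$. ∎

### B.4 Proof of Theorem 3

Each group has a density, so each group risk is strictly convex in $w$. Their maximum is at least the risk on $P_1$, which tends to infinity with $\|w\|$. Hence $\hat w$ exists and is unique.

If $\hat w\ne0$, all its group risks are below $\log2$. By Jensen's inequality, its mean margin is then positive on every group. Conversely, if some $w$ has positive mean margin on every group, a small positive multiple of $w$ has all risks below $\log2$, so $\hat w\neq0$.

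Conditioning on the sign of $\mu_i\cdot YX$ truncates the component of $YX$ along $\mu_i$ and leaves the orthogonal component unchanged. The mean of $YX$ is therefore $\mu_j-c_{ij}\mu_i$ on $P_j^{i\times}$. On $P_j^{i\checkmark}$ it is $\mu_j$ plus a positive multiple of $\mu_i$. Since $\mu_j$ is a mixture of these two means, all mean margins are positive exactly when

$$w\cdot\mu_j>c_{ij}\,w\cdot\mu_i>0\qquad\text{for all }i\ne j.\tag{2}$$

Because $\lambda(t)>t$, condition (2) implies

$$w\cdot\Pi_i\mu_j>0\qquad\text{for all }i\ne j,\tag{3}$$

where $\Pi_i$ is the orthogonal projection onto $\mu_i^\perp$.

(a) The numbers $w\cdot\mu_1$ and $w\cdot\mu_2$ can be prescribed freely, so (2) is solvable exactly when $c_{12}c_{21}<1$. Reflection across the span of $\mu_1,\mu_2$ preserves every group. By uniqueness, $\hat w=\beta_1\mu_1+\beta_2\mu_2$. If $\hat w\ne0$, then (3) reads $\beta_j\|\Pi_i\mu_j\|^2>0$.

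(b) If $\mu_i=\sum_{j\ne i}\beta_j\mu_j$ with $\beta_j\ge0$, then $\sum_{j\neq i}\beta_j\Pi_i\mu_j=0$ and some $\beta_j$ is positive. So (3) has no solution. ∎

### B.5 Proof of Theorem 4

Where $a|x_2|>|s|$, every $f_i$ predicts $\operatorname{sign}x_2$. On this region, the density of $Q$ with respect to $\pi\otimes m$ is

$$e^{ys/2}\sum_j\beta_je^{a_j|x_2|/2}\quad\text{if }yx_2>0,\qquad e^{ys/2}\sum_j\gamma_je^{-a_j|x_2|/2}\quad\text{if }yx_2<0,$$

for nonnegative constants $\beta_j,\gamma_j$ that are not all zero. If all $\beta_j$ or all $\gamma_j$ vanish, the Bayes classifier on this region depends only on $x_2$. Otherwise, the log-odds in favor of $y=\operatorname{sign}x_2$ are $s\operatorname{sign}x_2+\psi(|x_2|)$, where

$$\psi(r)=\log\sum_j\beta_je^{a_jr/2}-\log\sum_j\gamma_je^{-a_jr/2}.$$

Since $\psi'\ge a$ on $\mathbb R$, there is a unique zero $r_0$, and $|\psi(r)|\ge a|r-r_0|$. The Bayes classifier thus equals $\operatorname{sign}(x_2)\operatorname{sign}(|x_2|-r_0)$, unless $|x_2|$ is within $|s|/a$ of $0$ or of $r_0$.

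For fixed $x_1$, the exceptional values of $x_2$ have total length at most $6|s|/a$. Their test probability is at most $6M\,\mathbb E|s|/a$. Any function of $x_2$ alone has test error $1/2$, which proves the bound.

For the last claim, the group risks are finitely many convex functionals. By the separating hyperplane theorem, a minimizer of their maximum also minimizes the risk on some interpolation $Q$, among scores whose group risks are finite. These include all bounded scores, whose risks approach the optimal logistic risk on $Q$. The minimizer therefore equals the log-odds of $Q$ almost everywhere under $Q$, and its sign is a Bayes classifier of $Q$. ∎

### B.6 Proof of Proposition 2

By Proposition 1, $g=(a_j-a_i)x_2$, so each environment is split into $\{V>0\}$ and $\{V<0\}$. Since $V$ is independent of $(X_1,Y)$, a score $h(x_1)$ has the same risk on every group. This risk is minimized only by $h=s$, up to null sets. The score $h+bx_2$ has margin $Yh+bV$. If $b\ne0$, then $bV<0$ throughout one group, and there the loss strictly exceeds that of $h$ at every point. ∎
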